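\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Law}{\mathcal L}
\newcommand{\Fi}{\mathcal I}
\newcommand{\pf}{\pi^{\mathrm f}}
\newcommand{\ps}{\pi^{\star}}

\title{Sharp Wasserstein Rates for Flatness-Aware\\ Stochastic Gradient Langevin Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flatness-aware stochastic gradient Langevin dynamics (fSGLD), due to Bruno et al., evaluates gradients at randomly perturbed weights in order to sample a Gibbs measure that penalizes the Hessian trace. For step size $\lambda$, inverse temperature $\beta$ and perturbation scale $\sigma=\beta^{-(1+\eta)/4}$, their $W_1$ bound has a discretization term of order $\lambda^{1/2}$ and a bias of stated order $\beta^{-\eta/4}$. Under weaker assumptions, we improve these orders to $\lambda$ and $\beta^{-\eta}$ and show that both are optimal. The discretization bound holds in $W_2$, uniformly in time, with constants polynomial in the dimension and the log-Sobolev constant. It covers ordinary SGLD and needs no convexity, Lipschitz Hessian or warm start. More generally, if the stochastic gradient and its Lipschitz constant have $p\in[2,3]$ moments, the optimal step-size exponent in $W_2$ is $(p-1)/2$. Three moments are therefore the threshold for first-order accuracy. Earlier first-order $W_2$ bounds for SGLD assumed at least four, even for strongly convex objectives.
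\end{abstract}

\section{Introduction}

Langevin algorithms connect nonconvex optimization with sampling. For a confining objective $u$, the diffusion
\[
\mathrm dY_t=-\nabla u(Y_t)\dd t+\sqrt{2/\beta}\dd B_t
\]
converges to the law proportional to $e^{-\beta u}$, which lies near the global minimizers when $\beta$ is large. Stochastic gradient Langevin dynamics (SGLD) \cite{WT} discretizes this equation using noisy gradients. Its non-asymptotic theory for dissipative objectives includes \cite{RRT,ZADS}.

Bruno, Hwang, An, Sabanis and Lim \cite{BHASL} introduced a variant, fSGLD, that favors minima of low curvature. It evaluates each gradient at a Gaussian perturbation of the iterate. Their main theorem bounds the $W_1$ distance from the iterates to the Gibbs measure of $u+\frac{\sigma^2}{2}\Delta u$ by three terms: a mixing term, a discretization error of order $\lambda^{1/2}$, and a smoothing bias. In $W_2$ and for the excess risk, their discretization error has order $\lambda^{1/4}$.

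First-order $W_2$ bounds are known for SGLD and a tamed variant, but they require strong convexity \cite{PaW} or control of third derivatives \cite{LW,ZC}. All of them require at least four moments of the gradient noise. With two moments, the order $1/2$ cannot be improved \cite{PaW}. These results leave open the nonconvex problem with a merely Lipschitz gradient, and the range between two and four moments.

In this work we treat both questions for Lipschitz stochastic gradients, and we determine the order of the smoothing bias. Two arguments carry the proof. First, the Wasserstein Moreau envelope of relative entropy decays along the diffusion and has a $W_2$-Lipschitz square root. It turns short-time errors into uniform bounds at polynomial cost. Second, a Gaussian step improves the Kantorovich dual constraint by a term quadratic in the positive curvature of the dual potential. That term absorbs the second-order effect of the gradient noise and leaves a third-order remainder.

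\section{Problem Setting and fSGLD Algorithm}

\textbf{Notation.} The letters $C,c$ denote positive universal constants that may change between occurrences. We write $\Law(Z)$ for the law of $Z$, $\|Z\|_p=(\E|Z|^p)^{1/p}$ and $\mu(f)=\int f\dd\mu$. The Wasserstein distance of order $j$ is $W_j$, and $\mathcal P_2$ is the set of laws with finite second moment. Relative entropy is $\KL$, and $I(\nu|\mu)=\int|\nabla\log(\mathrm d\nu/\mathrm d\mu)|^2\dd\nu$. For a density $\rho$, or a random variable with that density, $H=-\int\rho\log\rho$ and $\Fi=\int|\nabla\rho|^2/\rho$.

\subsection{Curvature-Regularized Objective}

Let $u(\theta)=\E[U(\theta,X)]$ for $\theta\in\R^d$, where $X$ is the data. For $\sigma\ge0$ and $\epsilon\sim\mathcal N(0,\sigma^2I_d)$, set
\[
v=u+\tfrac{\sigma^2}{2}\Delta u,\qquad g(\theta)=\E[u(\theta+\epsilon)],\qquad
\ps\propto e^{-\beta v},\qquad \pf\propto e^{-\beta g}.
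\]
The target is $\ps$. The smoothed objective $g$ is the one accessible through first-order information.

\subsection{fSGLD Algorithm}

The iterates of \cite{BHASL} are
\begin{equation}\label{alg}
\theta_{k+1}=\theta_k-\lambda\nabla_\theta U(\theta_k+\epsilon_{k+1},X_{k+1})+\sqrt{2\lambda/\beta}\,\xi_{k+1}.
\end{equation}
Here $X_k$ and $\epsilon_k$ are copies of $X$ and $\epsilon$, the $\xi_k$ are standard Gaussian, and all these variables and $\theta_0$ are independent. The coupling prescribed in \cite{BHASL} is
\begin{equation}\label{coupling}
\sigma=\beta^{-(1+\eta)/4},\qquad \eta\in(0,1).
\end{equation}
We impose it only where stated. The choice $\sigma=0$ gives SGLD.

\section{Theoretical Results}

We state the assumptions, compare $\pf$ with $\ps$, and then bound the sampling error and the excess risk. Proofs are in the appendix.

\subsection{Assumptions}\label{sec:ass}

Fix $p\in[2,3]$.

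\begin{assumption}[Regularity and initialization]\label{A1}
We have $u\in C^2(\R^d)$, $\nabla u(\theta)=\E[\nabla_\theta U(\theta,X)]$ and $\|\theta_0\|_2<\infty$.
\end{assumption}

\begin{assumption}[Lipschitzness]\label{A2}
For each $x$, the map $\nabla_\theta U(\cdot,x)$ is $\ell(x)$-Lipschitz, and
\[
L:=\|\ell(X)\|_p<\infty,\qquad G_0:=\|\nabla_\theta U(0,X)\|_p<\infty.
\]
\end{assumption}

\begin{assumption}[Dissipativity]\label{A3}
There are $a>0$ and $b\ge0$ with $\langle\nabla u(\theta),\theta\rangle\ge a|\theta|^2-b$ for all $\theta$.
\end{assumption}

The assumptions of \cite{BHASL} imply these with $p=3$ and, in their notation, $\ell=L_1\varphi$, $a=\bar a$, $b=\bar b$. We do not need their fourth moments, their Lipschitz condition in the data, or their condition on the Taylor remainder at infinity.

Necessarily $a\le L$. Our bounds involve the moment scale
\[
M:=\frac{b+L\sigma^2d+d/\beta}{a}+\frac{G_0^2}{L^2}
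\]
and the condition number $\kappa$, defined as the smallest number $\kappa\ge L/a$ such that
\[
\KL(\nu|\pf)\le\frac{\kappa}{2\beta L}\,I(\nu|\pf)\qquad\text{for all }\nu.
\]
This log-Sobolev inequality is not an extra assumption: Lemma~\ref{lem:lsi} gives $\kappa\le e^{C\beta LM}$.

\subsection{Distance to the Target Gibbs Measure}

The difference $g-v$ matters mainly on a bounded set. We measure it by
\[
\mathcal R:=\inf_{\varrho\ge\sqrt{24M}}\Big\{\sup_{|\theta|\le2\varrho}|g(\theta)-v(\theta)|+L\sigma^2d\,e^{-a\beta\varrho^2/16}\Big\}\ \le\ \sup|g-v|.
\]

\begin{proposition}\label{prop:bias}
Let Assumptions \ref{A1}--\ref{A3} hold. Then
\[
W_1(\pf,\ps)\le C\sqrt M\,\beta\mathcal R,\qquad W_2(\pf,\ps)\le C\sqrt{M\beta\mathcal R}.
\]
If also $u\in C^4$, $\beta\ge1$ and \eqref{coupling} holds, then $M$ is bounded uniformly in $\beta$, and $\beta\mathcal R\le K\beta^{-\eta}$ for a finite $K$ independent of $\beta$ and $\eta$.
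\end{proposition}

\begin{remark}
The proof in \cite{BHASL} uses $\sup|g-v|=O(\sigma^4d^2)$. Under that condition $K=O(d^2)$. When $d^2\beta^{-\eta}\le1$, our $W_1$ bound is then $O(d^2\beta^{-\eta})$, the fourth power of the leading term stated there. The explicit bias constant in \cite{BHASL} contains a term $\log(e^{s}+e^{s'})$ with $s,s'\to0$, and so does not itself vanish as $\beta\to\infty$. Our proof is independent of that estimate.
\end{remark}

\subsection{Non-asymptotic Error Bounds}

The following is our main result.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{A1}--\ref{A3} hold. For all $\beta>0$, $\sigma\ge0$, $0<\lambda\le a/(2L^2)$ and $k\ge0$,
\begin{equation}\label{main}
W_2(\Law(\theta_k),\pf)\le\mathcal B_k:=D_1e^{-L\lambda k/(18\kappa)}+D_2\lambda^{(p-1)/2},
\end{equation}
where
\[
D_1=C\sqrt\kappa\,\big(\|\theta_0\|_2+\sqrt M\big),\qquad
D_2=C\kappa^3\,\frac{(\beta L^2M)^{(p-1)/2}}{\sqrt{\beta L}}.
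\]
If $L\lambda\le c\kappa^{-3}$, the factor $\kappa^3$ in $D_2$ may be replaced by $\kappa^{3/2}$.

In particular, if $p=3$, $u\in C^4$, $\beta\ge1$ and \eqref{coupling} holds, then
\begin{align*}
W_1(\Law(\theta_k),\ps)&\le D_1e^{-L\lambda k/(18\kappa)}+D_2\lambda+CK\sqrt M\,\beta^{-\eta},\\
W_2(\Law(\theta_k),\ps)&\le D_1e^{-L\lambda k/(18\kappa)}+D_2\lambda+C\sqrt{KM}\,\beta^{-\eta/2}.
\end{align*}
\end{theorem}

The step-size range contains that of \cite{BHASL}, whose $\lambda_{\max}$ is at most $a/(16L^2)$. For $p=3$, accuracy $\delta$ in \eqref{main} is reached after $O(\kappa^4+\kappa^{5/2}\sqrt{\beta L}\,M/\delta)$ iterations, up to a logarithmic factor. A $W_1$ bias below $\delta$ is ensured by $\beta$ of order $\delta^{-1/\eta}$, compared with $\delta^{-4/\eta}$ in \cite{BHASL}.

\begin{remark}
Under \eqref{coupling}, Lemma~\ref{lem:lsi} gives $\log\kappa=O(\beta+d+d\beta^{(1-\eta)/2})$. The exponent in the constants of \cite{BHASL} has the further term $d^2\beta^{-\eta}$. Any better bound on $\kappa$ can be inserted directly. For example, let $u$ be the sum of an $a$-strongly convex function and a bounded function $u_1$. Smoothing preserves this decomposition, so the Bakry--\'Emery and Holley--Stroock criteria \cite{BGL} give $\kappa\le(L/a)e^{\beta\operatorname{osc}u_1}$. Then $D_1$ and $D_2$ are polynomial in $d$.
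\end{remark}

The sampling error enters the optimization guarantee through its square.

\begin{theorem}\label{thm:risk}
Under the hypotheses of \eqref{main},
\[
\E[v(\theta_k)]-\inf v\le2L\mathcal B_k^2+\frac d{2\beta}\log\frac{e^2\beta LM}{d}+2\mathcal R.
\]
\end{theorem}

Table~\ref{tab} compares the orders under the assumptions of \cite{BHASL}. In the excess risk, the term linear in $\mathcal B_k$ is absorbed by the temperature term of order $d/\beta$, which is present in both papers.

\begin{table}[h]
\centering
\caption{Orders of the error terms.}\label{tab}
\begin{tabular}{lcc}
\toprule
Term & Bruno et al.\ \cite{BHASL} & This paper\\
\midrule
Discretization in $W_1$ & $\lambda^{1/2}$ & $\lambda$\\
Discretization in $W_2$ & $\lambda^{1/4}$ & $\lambda$\\
Smoothing bias in $W_1$ & $\beta^{-\eta/4}$ & $\beta^{-\eta}$\\
Smoothing bias in $W_2$ & $\beta^{-\eta/4}$ & $\beta^{-\eta/2}$\\
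Step-size term in the excess risk & $\lambda^{1/4}$ & $\lambda^2$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Optimality of the Exponents}

\begin{proposition}\label{prop:lower}
Let $d=1$. In (i) and (ii), take $U(\theta,x)=\theta^2/2-x\theta$, fix $\beta$ and $\sigma$, and let $\mu_\lambda$ be the limiting law of \eqref{alg} for $\lambda\le1/2$. In both cases $\pf=\ps=\mathcal N(0,1/\beta)$.
\begin{enumerate}
\item[(i)] If $X=0$, then $W_1(\mu_\lambda,\ps)\ge\lambda/(6\sqrt\beta)$.
\item[(ii)] For each $p\in[2,3)$ there is a symmetric $X\in L^p$, not depending on $\lambda$, such that for all small $\lambda$,
\[
W_2(\mu_\lambda,\ps)\ge c\,\lambda^{(p-1)/2}\big(\log(1/\lambda)\big)^{-p/2}.
\]
\item[(iii)] There is a smooth dissipative $u$, with bounded derivatives of every order at least two, such that under \eqref{coupling} and for all large $\beta$,
\[
W_1(\pf,\ps)\ge\tfrac12\beta^{-\eta},\qquad W_2(\pf,\ps)\ge\tfrac12\beta^{-\eta/2}.
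\]
\end{enumerate}
\end{proposition}

With exact gradients, the objectives in (i) and (iii) also satisfy the assumptions of \cite{BHASL}. By \eqref{main}, the lower bounds in (iii) apply to the iterates in the limit $k\to\infty$ followed by $\lambda\to0$.

\section{Related Work and Discussions}

\textbf{Flatness-aware Langevin methods.} The algorithm, the coupling \eqref{coupling} and the comparison through $\pf$ come from \cite{BHASL}, whose discretization analysis adapts \cite{ZADS}. Bruno and Lim \cite{BL} study a zeroth-order analogue. Under strong convexity at infinity they obtain constants polynomial in $d$, with orders $\lambda^{1/2}$ in $W_1$ and $\lambda^{1/4}$ in $W_2$.

\textbf{First-order bounds for SGLD.} Li and Wang \cite{LW} prove a relative entropy bound of order $\lambda^2$, assuming Lipschitz Hessians, bounded gradient errors and a warm start. Zhou and Chen \cite{ZC} obtain first-order stationary bounds in $W_1$ and $W_2$ for a nonconvex tamed scheme. They combine estimates on time blocks with contraction toward the Gibbs measure, as we do. They allow superlinear and samplewise nonsmooth gradients, but require a $C^2$ mean gradient and more than four moments. Paulin and Whalley \cite{PaW} treat strongly convex objectives with Lipschitz gradient. They prove order $1$ under four moments and order $1/2$ under two, and show by a spiked-noise example that the latter is sharp. Proposition~\ref{prop:lower}(ii) also relies on rare large gradients. Their mean-square Lipschitz condition is weaker than our samplewise one, and their dependence on the condition number is better.

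\textbf{Exact gradients.} Pedrotti and Whalley \cite{PeW} prove a $W_2$ bias of order $\sqrt d\,\lambda$ for strongly convex potentials with Lipschitz gradient. Yang and Wang \cite{YW} obtain this order beyond log-concavity under additional smoothness. Remark~\ref{rem:ula} gives it under a Lipschitz gradient and a log-Sobolev inequality alone. On finite time intervals, strong orders arbitrarily close to one for bounded Lipschitz drifts follow from \cite{BDG}.

\textbf{Proof techniques.} The minimization defining our Lyapunov function is the proximal step of Jordan, Kinderlehrer and Otto \cite{JKO}. Moreau envelopes serve as Lyapunov functions in weakly convex optimization \cite{DD}, and shifted divergences combine transport and entropy in a related way \cite{AC}. The additional dissipation of $W_2$ caused by diffusion is used in \cite{BGG,AJK}; Lemma~\ref{lem:gain} is a discrete dual form of that effect. Evaluating a Lipschitz local error under the target, in place of moment bounds on the chain, also appears in \cite{PaW}. Lemma~\ref{lem:lsi} follows the Lyapunov method of \cite{CGW,RRT}.

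\section{Conclusion and Limitations}

We have determined the optimal exponents of the $W_2$ discretization error and of the smoothing bias of fSGLD. With three moments, the discretization order is also optimal in $W_1$.

\textbf{Limitations and Future Directions.} For multimodal objectives, $\kappa$ can still be exponentially large. We do not claim that the powers of $\kappa$ and $d$ are optimal. For $p<3$, our upper and lower bounds in $W_2$ differ by a logarithmic factor, and the rate in $W_1$ may be faster.

\appendix

\section{Appendix Roadmap}

Appendix~\ref{app:ass} derives consequences of the assumptions and rescales the problem. Appendix~\ref{app:bias} proves Proposition~\ref{prop:bias}. Appendix~\ref{app:main} proves the two theorems, and Appendix~\ref{app:lower} proves the lower bounds.

We use the following standard facts. In (F1) and (F2), $\Pi\propto e^{-V}$ belongs to $\mathcal P_2$, $\|\nabla^2V\|_{\rm op}\le1$, and $P_t$ is the semigroup of $\mathrm dY=-\nabla V(Y)\dd t+\sqrt2\dd B$. We write LSI$(\kappa)$ for the inequality $\KL(\cdot|\Pi)\le\frac\kappa2I(\cdot|\Pi)$.

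\begin{itemize}
\item[(F1)] \cite{OV,Vil} For $\nu\in\mathcal P_2$ of finite relative entropy,
\begin{gather*}
\KL(\nu|\Pi)-\KL(\nu P_t|\Pi)=\int_0^tI(\nu P_s|\Pi)\dd s,\\
\KL(\nu|\Pi)\le W_2(\nu,\Pi)\sqrt{I(\nu|\Pi)}+\tfrac12W_2^2(\nu,\Pi)\qquad\text{(HWI)}.
\end{gather*}
LSI$(\kappa)$ implies $\KL(\nu P_t|\Pi)\le e^{-2t/\kappa}\KL(\nu|\Pi)$ and $W_2^2(\nu,\Pi)\le2\kappa\KL(\nu|\Pi)$. The standard Gaussian satisfies LSI$(1)$.
\item[(F2)] \cite{BGL} Rothaus' lemma states $\mathrm{Ent}_\Pi(f^2)\le\mathrm{Ent}_\Pi((f-\Pi(f))^2)+2\mathrm{Var}_\Pi(f)$. Adding a bounded function $w$ to a potential multiplies its Poincar\'e and log-Sobolev constants by at most $e^{\operatorname{osc}w}$.
\item[(F3)] \cite{CT} Let $Z$ have finite variance and let $Z'=Z+\sqrt{2h}\,\xi$, with $\xi$ an independent standard Gaussian. Then
\[
e^{2H(Z')/d}\ge e^{2H(Z)/d}+4\pi eh,\qquad \Fi(Z')\le\frac d{2h},\qquad h\,\Fi(Z')\le H(Z')-H(Z),
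\]
where $H(Z)=-\infty$ if $Z$ has no density. The last bound is de Bruijn's identity combined with the decrease of $\Fi$ under convolution. Also $H(Z)\le\frac d2\log(2\pi e\,\E|Z-y|^2/d)$ for every $y$, and $\Fi$ is weakly lower semicontinuous.
\item[(F4)] \cite{Vil} The function $W_2^2$ is jointly convex, and $W_j^j(\mu,\nu)\le2^{j-1}\int|x|^j\dd|\mu-\nu|$. Moreover $\frac12W_2^2(\mu,\nu)=\sup\{\mu(\phi)+\nu(\psi)\}$, where $\psi$ ranges over bounded continuous functions and $\phi(x)=\inf_y\{\frac12|x-y|^2-\psi(y)\}$. We call $(\phi,\psi)$ a \emph{dual pair}. The function $\phi$ is bounded, and $\frac12|x|^2-\phi$ is convex.
\end{itemize}

\section{Additional Results for Section~\ref{sec:ass}}\label{app:ass}

\subsection{Dissipativity and moments}

Both $\nabla u$ and $\nabla g$ are $L$-Lipschitz, and $\nabla g(\theta)=\E[\nabla_\theta U(\theta+\epsilon,X)]$. Put $b_\sigma=b+L\sigma^2d$, so that $b_\sigma+d/\beta\le aM$. Since $\E\epsilon=0$,
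\begin{equation}\label{diss}
\langle\nabla g(\theta),\theta\rangle
=\E\langle\nabla u(\theta+\epsilon),\theta+\epsilon\rangle-\E\langle\nabla u(\theta+\epsilon)-\nabla u(\theta),\epsilon\rangle
\ge a|\theta|^2-b_\sigma.
\end{equation}

\begin{lemma}\label{lem:mom}
We have $\pf(|\theta|^2)\le M$ and $\pf(e^{a\beta|\theta|^2/4})\le e^{a\beta M}$. For $\lambda\le a/(2L^2)$,
\[
\E|\theta_k|^2\le e^{-a\lambda k}\E|\theta_0|^2+3M.
\]
\end{lemma}

\begin{proof}
Integrating \eqref{diss} along rays shows that $F(s)=\pf(e^{s|\theta|^2})$ is finite for $s<a\beta/2$. The divergence of $\theta e^{s|\theta|^2-\beta g}$ has integral zero, so
\[
(a\beta-2s)F'(s)\le(d+\beta b_\sigma)F(s)\le a\beta MF(s).
\]
Taking $s=0$ gives the first claim, and integration gives $F(a\beta/4)\le2^{a\beta M/2}$.

Next, $\E|\nabla_\theta U(\theta+\epsilon,X)|^2\le2L^2(|\theta|^2+\sigma^2d)+2G_0^2$. Hence
\begin{align*}
\E|\theta_{k+1}|^2&\le(1-2a\lambda+2L^2\lambda^2)\E|\theta_k|^2+2\lambda(b_\sigma+d/\beta)+2\lambda^2(L^2\sigma^2d+G_0^2)\\
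&\le(1-a\lambda)\E|\theta_k|^2+3a\lambda M.\qedhere
\end{align*}
\end{proof}

\subsection{Rescaling}

Set
\[
h=L\lambda,\qquad Z_k=\sqrt{\beta L}\,\theta_k,\qquad V(x)=\beta g\big(x/\sqrt{\beta L}\big),\qquad \Lambda=\beta LM\ge dL/a.
\]
Then $\|\nabla^2V\|_{\rm op}\le1$, and the inequality defining $\kappa$ is LSI$(\kappa)$ for $\Pi\propto e^{-V}$. With $\omega=(\epsilon,X)$, the algorithm becomes
\begin{equation}\label{chain}
Z_{k+1}=Z_k-h\nabla V(Z_k)-h\zeta(Z_k,\omega_{k+1})+\sqrt{2h}\,\xi_{k+1},
\end{equation}
where $\zeta(x,\omega)=\sqrt{\beta/L}\,\nabla_\theta U(x/\sqrt{\beta L}+\epsilon,X)-\nabla V(x)$ is centered for each $x$.

Let $R(x)=3\sqrt\Lambda+|x|$, and note that $R\ge\sqrt d$. We have
\[
\|\nabla V(0)+\zeta(0,\omega)\|_p\le\sqrt{\beta/L}\,(G_0+2L\sigma\sqrt d)\le R(0).
\]
Therefore $|\nabla V|\le R$ and $\|\zeta(0,\omega)\|_p\le2R(0)$.

We say that a centered field $\zeta$ has \emph{envelope} $m=m(\omega)$ if the maps $\zeta(\cdot,\omega)$ and $\nabla V+s\zeta(\cdot,\omega)$, $s\in[0,1]$, are all $m$-Lipschitz and bounded in norm by $mR$. The fSGLD field has envelope
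\begin{equation}\label{env}
m=2+\ell(X)/L+|\zeta(0,\omega)|/R(0),\qquad \|m\|_p\le5.
\end{equation}
The zero field has envelope $1$.

\subsection{The log-Sobolev constant}

\begin{lemma}\label{lem:lsi}
We have $\kappa\le e^{C\Lambda}$.
\end{lemma}

\begin{proof}
Let $\alpha=a/L\ge1/\Lambda$. By \eqref{diss}, $\langle x,\nabla V\rangle-d\ge\alpha(|x|^2-\Lambda)$. For bounded smooth $f$ with bounded gradient, integration by parts gives
\[
\alpha\,\Pi\big((|x|^2-\Lambda)f^2\big)\le2\Pi(f\langle x,\nabla f\rangle)\le\tfrac\alpha2\Pi(|x|^2f^2)+\tfrac2\alpha\Pi(|\nabla f|^2).
\]
Thus
\begin{equation}\label{weighted}
\Pi(|x|^2f^2)\le2\Lambda\Pi(f^2)+4\Lambda^2\Pi(|\nabla f|^2).
\end{equation}
For the ball $\mathsf B=\{|x|\le2\sqrt\Lambda\}$, this yields $\Pi(f^2)\le2\Pi(f^21_{\mathsf B})+2\Lambda\Pi(|\nabla f|^2)$.

The ball contains a minimizer of $V$, so $\operatorname{osc}_{\mathsf B}V\le8\Lambda$. The uniform measure on $\mathsf B$ has Poincar\'e constant at most $C\Lambda$. Subtracting from $f$ its $\Pi$-mean on $\mathsf B$, we obtain
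\[
\mathrm{Var}_\Pi(f)\le C\Lambda e^{8\Lambda}\Pi(|\nabla f|^2).
\]
If $\nu=f^2\Pi$ is a probability measure, HWI gives $\KL(\nu|\Pi)\le\frac12I(\nu|\Pi)+2\nu(|x|^2)+2\Pi(|x|^2)$. By \eqref{weighted} and homogeneity,
\[
\mathrm{Ent}_\Pi(f^2)\le C\Lambda^2\Pi(|\nabla f|^2)+C\Lambda\Pi(f^2)
\]
for general $f$. Apply this to $f-\Pi(f)$, and use Rothaus' lemma and the Poincar\'e inequality. This proves LSI$(C\Lambda^2e^{8\Lambda})$. Since $1\le L/a\le\Lambda$, the claim follows.
\end{proof}

\section{Relationship between $\pf$ and $\ps$}\label{app:bias}

\begin{proof}[Proof of Proposition~\ref{prop:bias}]
Let $r=g-v$. The heat equation gives
\begin{equation}\label{rem}
r(\theta)=\int_0^{\sigma^2/2}\E\big[\Delta u(\theta+\sqrt{2t}\,\xi)-\Delta u(\theta)\big]\dd t,
\qquad\text{so}\qquad |r|\le L\sigma^2d\le aM.
\end{equation}
Interpolate from $\pf$ to $\ps$ by $\pi_t\propto e^{-\beta(g-tr)}$, $t\in[0,1]$. Then $\pi_t\le e^{2a\beta M}\pf$. Lemma~\ref{lem:mom} and Markov's inequality give
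\begin{equation}\label{tail}
\pi_t(|\theta|>\varrho)\le e^{3a\beta M-a\beta\varrho^2/4}\le e^{-a\beta\varrho^2/8}\qquad\text{for }\varrho\ge\sqrt{24M}.
\end{equation}
Since $a\beta M\ge1$, this implies $\pi_t(|\theta|^4)\le CM^2$. Together with \eqref{rem}, it also implies $\pi_t(r^2)^{1/2}\le\mathcal R$.

The densities satisfy $\partial_t\pi_t=\beta(r-\pi_t(r))\pi_t$. For $j=1,2$, (F4) and Cauchy--Schwarz therefore give
\[
W_j^j(\pf,\ps)\le2\beta\int_0^1\pi_t(|\theta|^{2j})^{1/2}\,\pi_t(r^2)^{1/2}\dd t\le CM^{j/2}\beta\mathcal R.
\]

Now assume $u\in C^4$, $\beta\ge1$ and \eqref{coupling}. Then $M\le M_1:=(b+Ld+d)/a+G_0^2/L^2$. Take $\varrho=\sqrt{24M_1}$. Because $\Delta u$ is bounded and $C^2$,
\[
K_0:=\sup_{|\theta|\le2\varrho,\ z\ne0}\frac{|\Delta u(\theta+z)+\Delta u(\theta-z)-2\Delta u(\theta)|}{|z|^2}<\infty.
\]
By \eqref{rem} and the symmetry of $\xi$, $|r|\le K_0d\sigma^4/8$ on $\{|\theta|\le2\varrho\}$. Also $e^{-a\beta\varrho^2/16}\le e^{-\beta}\le\beta^{-1}\le\sigma^2$. Hence $\mathcal R\le K\sigma^4$ with $K=(K_0/8+L)d$, and $\beta\sigma^4=\beta^{-\eta}$.
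\end{proof}

\section{Non-asymptotic Wasserstein Analysis and Excess Risk}\label{app:main}

We first reduce the problem to a time interval of length one. On that interval we compare the diffusion with the exact-gradient Euler scheme, and then that scheme with \eqref{chain}.

Throughout, $h\le1$ and $n=\lfloor1/h\rfloor$, so $\frac12\le nh\le1$. Let $Q$ be the kernel of \eqref{chain} for the fSGLD field, and $\bar Q$ the kernel for the zero field. We assume $\sigma>0$ until the end of the proof of Theorem~\ref{thm:main}. Then $V$ is smooth, with bounded derivatives of every order at least two. Only the bound on the second derivative enters the estimates.

\subsection{Reduction to a unit time interval}

For $\mu\in\mathcal P_2$, define
\[
N(\mu)^2=\inf_{\nu\in\mathcal P_2}\big\{W_2^2(\mu,\nu)+\KL(\nu|\Pi)\big\}.
\]

\begin{lemma}\label{lem:moreau}
The function $N$ is $1$-Lipschitz for $W_2$, and
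\[
N(\mu)\le W_2(\mu,\Pi)\le\sqrt{3\kappa}\,N(\mu),\qquad N(\mu P_t)\le e^{-t/(4\kappa)}N(\mu).
\]
\end{lemma}

\begin{proof}
The function $N$ is an infimum of $1$-Lipschitz functions. Choosing $\nu=\Pi$ gives $N(\mu)\le W_2(\mu,\Pi)$. By (F1), $W_2(\mu,\Pi)\le W_2(\mu,\nu)+\sqrt{2\kappa\KL(\nu|\Pi)}$. Cauchy--Schwarz and $\kappa\ge1$ give the other comparison.

The infimum is attained, since both terms are weakly lower semicontinuous and entropy has weakly compact sublevel sets. Let $\nu$ be a minimizer, and put
\[
W=W_2(\mu,\nu),\qquad J=\liminf_{t\downarrow0}\frac{\KL(\nu|\Pi)-\KL(\nu P_t|\Pi)}{t}.
\]
By (F1), $J\ge\frac2\kappa\KL(\nu|\Pi)$. We show that also $J\ge4W^2$.

As $\nu$ has a density, Brenier's theorem gives an optimal map $T$ from $\nu$ to $\mu$. For $w\in C_c^\infty(\R^d;\R^d)$, put $\mathcal Dw=\langle\nabla V,w\rangle-\operatorname{div}w$. Let $\nu_s$ be the image of $\nu$ under $y\mapsto y+sw(y)$. As $s\to0$, a change of variables and the coupling induced by $T$ give
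\begin{align*}
\KL(\nu_s|\Pi)&=\KL(\nu|\Pi)+s\,\nu(\mathcal Dw)+O(s^2),\\
W_2^2(\mu,\nu_s)&\le W^2-2s\,\nu(\langle T-\mathrm{id},w\rangle)+O(s^2).
\end{align*}
Minimality, for both signs of $s$, forces $\nu(\mathcal Dw)=2\nu(\langle T-\mathrm{id},w\rangle)$.

For every $\nu'$, integration by parts and completion of the square give $I(\nu'|\Pi)\ge\nu'(2\mathcal Dw-|w|^2)$. By (F1) and the weak continuity of $t\mapsto\nu P_t$,
\[
J\ge\nu(2\mathcal Dw-|w|^2)=\nu\big(4\langle T-\mathrm{id},w\rangle-|w|^2\big).
\]
Letting $w\to2(T-\mathrm{id})$ in $L^2(\nu)$ proves $J\ge4W^2$. Combining the two bounds, $J\ge3W^2+\KL(\nu|\Pi)/(2\kappa)$.

Synchronous coupling gives $W_2(\mu P_t,\nu P_t)\le e^tW$. Using $\nu P_t$ as a competitor for $\mu P_t$, we find
\[
\limsup_{t\downarrow0}\frac{N(\mu P_t)^2-N(\mu)^2}{t}\le2W^2-J\le-\frac{N(\mu)^2}{2\kappa}.
\]
This holds for every $\mu\in\mathcal P_2$, and $t\mapsto N(\mu P_t)$ is continuous. Gr\"onwall's lemma for Dini derivatives completes the proof.
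\end{proof}

\begin{proposition}\label{prop:transfer}
Let $\mathsf Q$ be a Markov kernel such that $W_2(\delta_x\mathsf Q^j,\delta_xP_{jh})\le\mathsf e(x)$ for all $x$ and $j\le n$. Suppose $\mathsf e$ has Lipschitz constant at most $1/(32\kappa^{3/2})$. Then for all $\mu\in\mathcal P_2$ and $k\ge0$,
\[
W_2(\mu\mathsf Q^k,\Pi)\le C\sqrt\kappa\,e^{-hk/(18\kappa)}W_2(\mu,\Pi)+C\kappa^{3/2}\|\mathsf e\|_{L^2(\Pi)}.
\]
\end{proposition}

\begin{proof}
Write $\bar{\mathsf e}=\|\mathsf e\|_{L^2(\Pi)}$. By convexity, an optimal coupling of $\mu$ and $\Pi$, and Lemma~\ref{lem:moreau},
\[
W_2(\mu\mathsf Q^j,\mu P_{jh})\le\|\mathsf e\|_{L^2(\mu)}\le\bar{\mathsf e}+\frac{W_2(\mu,\Pi)}{32\kappa^{3/2}}\le\bar{\mathsf e}+\frac{N(\mu)}{18\kappa}.
\]
Hence
\[
N(\mu\mathsf Q^j)\le\Big(e^{-jh/(4\kappa)}+\frac1{18\kappa}\Big)N(\mu)+\bar{\mathsf e}.
\]
The bracket is at most $2$. For $j=n$ it is at most $1-1/(18\kappa)$, because $e^{-1/(8\kappa)}\le1-1/(9\kappa)$. Iterate over the $\lfloor k/n\rfloor\ge hk-1$ full blocks and then the remaining steps. This gives $N(\mu\mathsf Q^k)\le Ce^{-hk/(18\kappa)}N(\mu)+C\kappa\bar{\mathsf e}$. Conclude with the comparisons in Lemma~\ref{lem:moreau}.
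\end{proof}

\subsection{Preliminary estimates}

In this subsection, all chains have the form \eqref{chain} and start at $x$. All fields are centered and have envelopes of $L^2$ norm at most $11$.

\begin{lemma}\label{lem:sync}
Let $Z$ and $Z'$ use fields $\zeta$ and $\zeta'$ and the same variables $(\omega_k,\xi_k)$. If $\E|\zeta(y,\omega)-\zeta'(y,\omega)|^2\le\gamma R(y)^2$ for all $y$, then $\E|Z_k-Z_k'|^2\le C\gamma hR(x)^2$ for $k\le n$.
\end{lemma}

\begin{proof}
Centering and $R^2\ge d$ give $\E|Z'_{k+1}|^2\le\E|Z_k'|^2+Ch\,\E R(Z_k')^2$. Thus $\E R(Z_k')^2\le CR(x)^2$ for $k\le n$. The difference $\zeta(Z_k,\omega_{k+1})-\zeta'(Z_k',\omega_{k+1})$ is conditionally centered, so
\[
\E|Z_{k+1}-Z'_{k+1}|^2\le\big((1+h)^2+Ch^2\big)\E|Z_k-Z_k'|^2+2h^2\gamma\,\E R(Z_k')^2.
\]
Iterate and use $nh\le1$.
\end{proof}

\begin{lemma}\label{lem:fisher}
Suppose $hR(x)^2\le1$ and the envelope satisfies $dhm\le1/2$ almost surely. Then
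\[
\max_{k\le n}\E R(Z_k)^6\le CR(x)^6,\qquad \sum_{k=1}^nh\sqrt{\Fi(Z_k)}\le C\sqrt d.
\]
Moreover, $\int_0^1\sqrt{\Fi(\delta_yP_t)}\dd t\le C\sqrt d$ for every $y\in\R^d$.
\end{lemma}

\begin{proof}
Realize the $\sqrt h\,\xi_k$ as increments of a Brownian motion $B$. The discrete Gr\"onwall inequality gives
\[
R(Z_k)\le\Big(R(x)+\sqrt2\sup_{t\le1}|B_t|\Big)\prod_{i=1}^k\big(1+hm(\omega_i)\big).
\]
The factors are independent. Since $hm\le1/2$, we have $\E(1+hm)^6\le1+Ch$. Doob's inequality now gives the moment bound.

Let $y_0=x$ and $y_{k+1}=y_k-h\nabla V(y_k)$. Then
\[
\E|Z_{k+1}-y_{k+1}|^2\le(1+h)^2\E|Z_k-y_k|^2+Ch^2R(x)^2+2hd.
\]
Hence $\E|Z_k-y_k|^2\le Ckhd$. By (F3), $H_k:=H(Z_k)\le\frac d2\log(Ckh)$ for $1\le k\le n$.

For $k\ge1$, let $Z_k^+=Z_{k+1}-\sqrt{2h}\,\xi_{k+1}$. Given $\omega_{k+1}$, this is a bi-Lipschitz image of $Z_k$, with Jacobian at least $(1-hm)^d\ge e^{-2dhm}$. Conditioning reduces entropy, so $H(Z_k^+)\ge H_k-Cdh$. By (F3),
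\[
e^{2H_{k+1}/d}\ge e^{-Ch}e^{2H_k/d}+4\pi eh,\qquad h\,\Fi(Z_{k+1})\le H_{k+1}-H_k+Cdh.
\]
Since $e^{2H_1/d}\ge4\pi eh$, the first inequality gives $H_k\ge\frac d2\log(ckh)$. Summing the second and using both entropy bounds gives
\[
\sum_{i<k\le\min(2i,n)}h\,\Fi(Z_k)\le Cd\qquad(1\le i\le n).
\]
By Cauchy--Schwarz, the corresponding sum of $h\sqrt{\Fi(Z_k)}$ is at most $C\sqrt{ihd}$. Sum over $i=1,2,4,\dots$, and use $\Fi(Z_1)\le d/(2h)$ for the first term.

For the last claim, take the zero field, start at $y$, and let $h=1/n\to0$. The hypotheses hold for large $n$, and $Z_{\lceil tn\rceil}$ converges in law to $\delta_yP_t$. Apply lower semicontinuity and Fatou's lemma.
\end{proof}

\subsection{Bound for $W_2(\delta_x\bar Q^j,\delta_xP_{jh})$}

\begin{lemma}\label{lem:euler}
For $j\le n$, we have $W_2(\delta_x\bar Q^j,\delta_xP_{jh})\le Ch\big(\sqrt d+|\nabla V(x)|\big)$.
\end{lemma}

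\begin{proof}
Let $f=-\nabla V$. Start the diffusion $Y$ and its Euler scheme at $x$, with the same Brownian motion. By the discrete Gr\"onwall inequality, it suffices to prove the stated bound, for each $T=jh\le1$, for the $L^2$ norm of
\[
\int_0^T\big(f(Y_s)-f(Y_{h\lfloor s/h\rfloor})\big)\dd s
=\int_0^Tw_s(\nabla f\,f)(Y_s)\dd s+\sqrt2\int_0^Tw_s\nabla f(Y_s)\dd B_s+A.
\]
This identity is It\^o's formula, with $w_s=h\lceil s/h\rceil-s\in[0,h]$ and $A=\int_0^Tw_s\Delta f(Y_s)\dd s$. Gr\"onwall's inequality gives $\sup_{s\le1}\|f(Y_s)\|_2\le C(|f(x)|+\sqrt d)$, which bounds the first term. The second has norm at most $h\sqrt{2d}$. It remains to show $\|A\|_2\le Ch\sqrt d$.

For a density $\rho$ with $\Fi(\rho)<\infty$ and $\Psi\in C_b^1(\R^d;\R^d)$, integration by parts and $\|\nabla f\|_{\rm op}\le1$ give
\begin{equation}\label{ibp}
\Big|\int\langle\Delta f,\Psi\rangle\rho\Big|\le\sqrt d\,\Big(\int\|\nabla\Psi\|_{\rm F}^2\,\rho\Big)^{1/2}+\sup|\Psi|\sqrt{\Fi(\rho)},
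\end{equation}
where $\|\cdot\|_{\rm F}$ is the Frobenius norm. Taking $\Psi$ constant shows $|P_t\Delta f(y)|\le\sqrt{\Fi(\delta_yP_t)}$. By Lemma~\ref{lem:fisher}, the function
\[
\Psi_s(y)=\int_s^Tw_t\,P_{t-s}\Delta f(y)\dd t
\]
therefore satisfies $\sup_{s,y}|\Psi_s(y)|\le Ch\sqrt d$.

This function is $C_b^2$ in space and piecewise $C^1$ in time. The backward Kolmogorov equation and It\^o's formula give $A=\Psi_0(x)+\sqrt2\int_0^T\nabla\Psi_s(Y_s)\dd B_s$. Hence
\[
2\int_0^T\E\|\nabla\Psi_s(Y_s)\|_{\rm F}^2\dd s\le\|A\|_2^2.
\]
By the Markov property, \eqref{ibp} and Lemma~\ref{lem:fisher},
\[
\|A\|_2^2=2\int_0^Tw_s\,\E\langle\Delta f(Y_s),\Psi_s(Y_s)\rangle\dd s\le h\sqrt{2d}\,\|A\|_2+Ch^2d.
\]
As $A$ is bounded, this implies $\|A\|_2\le Ch\sqrt d$.
\end{proof}

\subsection{Bound for $W_2(\delta_xQ^j,\delta_x\bar Q^j)$}

For a bounded function $\phi$, write $\phi_h(x)=\E\phi(x+\sqrt{2h}\,\xi)$.

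\begin{lemma}\label{lem:gain}
Let $(\phi,\psi)$ be a dual pair, and let $q(x)$ be the positive part of the largest eigenvalue of $\nabla^2\phi_h(x)$. Then $q$ is continuous, $0\le q\le1$, and
\[
\phi_h(x)+\psi_h(y)\le\tfrac12|x-y|^2-\tfrac h4q(x)^2\qquad\text{for all }x,y.
\]
\end{lemma}

\begin{proof}
The function $\phi_h$ is smooth and $\frac12|x|^2-\phi_h$ is convex, which gives the properties of $q$. Let $\mathbf n$ be a unit eigenvector for the largest eigenvalue at $x$, and let $\Gamma=\mathcal N(0,I_d)$. For $t\in[0,1]$,
\[
\Gamma_t(\mathrm dz)=\big(1+t(\langle z,\mathbf n\rangle^2-1)\big)\Gamma(\mathrm dz)
\]
is a centered probability measure. By (F1), $W_2^2(\Gamma_t,\Gamma)\le2\KL(\Gamma_t|\Gamma)\le2\chi^2(\Gamma_t|\Gamma)=4t^2$. Gaussian integration by parts gives
\[
\int\phi(x+\sqrt{2h}\,z)\,\Gamma_t(\mathrm dz)=\phi_h(x)+2ht\,\langle\mathbf n,\nabla^2\phi_h(x)\mathbf n\rangle.
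\]
Integrate the inequality
\[
\phi(x+\sqrt{2h}\,z)+\psi(y+\sqrt{2h}\,z')\le\tfrac12|x-y+\sqrt{2h}\,(z-z')|^2
\]
against an optimal coupling of $\Gamma_t$ and $\Gamma$. Both measures are centered, so
\[
\phi_h(x)+\psi_h(y)+2ht\,\langle\mathbf n,\nabla^2\phi_h(x)\mathbf n\rangle\le\tfrac12|x-y|^2+4ht^2.
\]
Choose $t=q(x)/4$.
\end{proof}

The next lemma shifts the argument of $q$ without differentiating $q$.

\begin{lemma}\label{lem:shift}
Let $q:\R^d\to[0,1]$ be continuous, and let $z:\R^d\to\R^d$ be $l$-Lipschitz with $dl\le1/2$. Let $w\ge0$ be locally Lipschitz with $\int(1+|y|)(w+|\nabla w|)\dd y<\infty$. Then
\[
\Big|\int\big(q(y+z(y))-q(y)\big)w(y)\dd y\Big|\le2dl\int w+4\int|z||\nabla w|.
\]
\end{lemma}

\begin{proof}
By mollification and cutoff, we may assume that $z$ is smooth and $w\in C_c^\infty$. For $t\in[0,1]$, the map $F_t=\mathrm{id}+tz$ is a diffeomorphism. Its Jacobian $J_t$ lies between $(1-l)^d$ and $(1+l)^d$, so $|J_t-1|\le2dl\le1$. Set
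\[
\Phi(t)=\int(q\circ F_t)\,J_t\,w=\int q\cdot(w\circ F_t^{-1}).
\]
We have $\partial_tF_t^{-1}=-((\nabla F_t)^{-1}z)\circ F_t^{-1}$ and $\|(\nabla F_t)^{-1}\|_{\rm op}\le2$. Differentiating the last integral and changing variables back gives $|\Phi'(t)|\le4\int|z||\nabla w|$. Finally, $\Phi(0)=\int qw$ and $|\Phi(1)-\int(q\circ F_1)w|\le2dl\int w$.
\end{proof}

\begin{proposition}\label{prop:noise}
Let $\tau=hR(x)^2$. For $j\le n$,
\[
W_2^2(\delta_xQ^j,\delta_x\bar Q^j)\le C\min(\tau,\tau^{p-1}).
\]
\end{proposition}

\begin{proof}
Lemma~\ref{lem:sync} with $\zeta'=0$ gives the bound $C\tau$. This proves the claim when $\tau>1/24$, so assume $\tau\le1/24$. Write $R_0=R(x)$, and note that $dh\le\tau$.

\emph{Step 1: truncation.} With $m$ from \eqref{env}, let $\mathsf A=\{m\le1/(4\tau)\}$ and
\[
\tilde\zeta(y,\omega)=\zeta(y,\omega)1_{\mathsf A}-\E[\zeta(y,\omega)1_{\mathsf A}].
\]
This field is centered and has envelope $\tilde m=m1_{\mathsf A}+6$. Moreover,
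\[
\|\tilde m\|_2\le11,\qquad dh\tilde m\le\tfrac14+6\tau\le\tfrac12,\qquad \E\tilde m^3\le C\tau^{p-3}.
\]
Since $\zeta-\tilde\zeta$ is the centered version of $\zeta1_{\mathsf A^c}$,
\[
\E|\zeta(y,\omega)-\tilde\zeta(y,\omega)|^2\le R(y)^2\,\E[m^21_{\mathsf A^c}]\le C\tau^{p-2}R(y)^2.
\]
Let $\tilde\mu_k$ be the law at step $k$ of the chain with field $\tilde\zeta$, started at $x$. Lemma~\ref{lem:sync} gives $W_2^2(\delta_xQ^j,\tilde\mu_j)\le C\tau^{p-1}$. It remains to bound $E_k:=W_2^2(\tilde\mu_k,\bar\mu_k)$, where $\bar\mu_k=\delta_x\bar Q^k$. Synchronous coupling gives $E_1\le Ch^2R_0^2\le C\tau^2$.

\emph{Step 2: duality.} Fix $1\le k<n$ and a dual pair $(\phi,\psi)$, and let $q$ be as in Lemma~\ref{lem:gain}. Put $S(y)=y-h\nabla V(y)$. Let $(Z,Z')$ be an optimal coupling of $\tilde\mu_k$ and $\bar\mu_k$, independent of $\omega$. Then
\[
\tilde\mu_{k+1}(\phi)+\bar\mu_{k+1}(\psi)=\E\phi_h\big(S(Z)-h\tilde\zeta(Z,\omega)\big)+\E\psi_h(S(Z')).
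\]
Expand $\phi_h$ about $S(Z)$ with integral remainder. The linear term has mean zero, and $\nabla^2\phi_h\preceq qI_d$. Since $S$ is $(1+h)$-Lipschitz, Lemma~\ref{lem:gain} bounds the last display by
\begin{equation}\label{dual}
\tfrac12(1+h)^2E_k-\tfrac h4\E\big[q(S(Z))^2\big]
+h^2\int_0^1\E\Big[\tilde m^2R(Z)^2\,q\big(S(Z)-sh\tilde\zeta(Z,\omega)\big)\Big]\dd s.
\end{equation}

\emph{Step 3: removing the shift.} Let $\rho_k$ be the smooth density of $\tilde\mu_k$, and put $\Fi_k=\Fi(\rho_k)$ and $w=R^2\rho_k$. Lemma~\ref{lem:fisher} applies to the truncated chain. With Cauchy--Schwarz, it gives
\[
\int w\le CR_0^2,\qquad \int R|\nabla w|\le2\int R^2\rho_k+\int R^3|\nabla\rho_k|\le C\big(R_0^2+R_0^3\sqrt{\Fi_k}\big).
\]
Fix $\omega$ and $s$. Apply Lemma~\ref{lem:shift} once with $z=-h(\nabla V+s\tilde\zeta)$ and once with $z=-h\nabla V$. Both maps are $h\tilde m$-Lipschitz and bounded by $h\tilde mR$. Since $d\le R_0^2$,
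\[
\int q(S-sh\tilde\zeta)\,w\le\int q(S)\,w+Ch\tilde m\big(R_0^4+R_0^3\sqrt{\Fi_k}\big).
\]
Multiply by $h^2\tilde m^2$ and average over $\omega$. The last term of \eqref{dual} is then at most
\[
Ch^2\,\E\big[R(Z)^2q(S(Z))\big]+Ch^3\tau^{p-3}\big(R_0^4+R_0^3\sqrt{\Fi_k}\big).
\]

\emph{Step 4: absorption.} Young's inequality gives $Ch^2R^2q-\frac h4q^2\le C'h^3R^4$, with $C'$ universal. Also $\E R(Z)^4\le CR_0^4$ and $\tau^{p-3}\ge1$. The resulting bound on \eqref{dual} does not depend on the dual pair, so (F4) gives
\[
E_{k+1}\le(1+h)^2E_k+Ch^3\tau^{p-3}\big(R_0^4+R_0^3\sqrt{\Fi_k}\big).
\]
Iterating and applying Lemma~\ref{lem:fisher}, we conclude that
\[
E_j\le C\tau^2+Ch^2\tau^{p-3}\big(R_0^4+R_0^3\sqrt d\big)\le C\tau^{p-1}.\qedhere
\]
\end{proof}

\subsection{Final Wasserstein bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The function $F(t)=\min(t,t^{p-1})$ is $2$-Lipschitz on $[0,\infty)$. Since $h\le1\le R$, we have $hR\le\min(\sqrt hR,hR^2)\le F(\sqrt hR)$. Lemma~\ref{lem:euler} and Proposition~\ref{prop:noise} therefore give
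\[
W_2(\delta_xQ^j,\delta_xP_{jh})\le\mathsf e(x):=CF\big(\sqrt h\,R(x)\big),\qquad j\le n.
\]
The function $\mathsf e$ is $C\sqrt h$-Lipschitz. By \eqref{tail} at $t=0$, $\Pi(R^4)\le C\Lambda^2$. As $2(p-1)\le4$, it follows that $\|\mathsf e\|_{L^2(\Pi)}\le C(h\Lambda)^{(p-1)/2}$.

Suppose $h\le c\kappa^{-3}$ with $c$ small enough. Then Proposition~\ref{prop:transfer} applies. Divide its conclusion by $\sqrt{\beta L}$ and use $W_2(\Law(\theta_0),\pf)\le\|\theta_0\|_2+\sqrt M$. This gives \eqref{main} with $\kappa^{3/2}$ in $D_2$.

If $h>c\kappa^{-3}$, Lemma~\ref{lem:mom} gives
\[
W_2(\Law(\theta_k),\pf)\le e^{-a\lambda k/2}\|\theta_0\|_2+C\sqrt M.
\]
Here $a\ge L/\kappa$, and $\sqrt{\beta LM}=\sqrt\Lambda\le\Lambda^{(p-1)/2}\le C\kappa^3(h\Lambda)^{(p-1)/2}$. This proves \eqref{main} for $\sigma>0$.

For $\sigma=0$, fix $k$ and let $\sigma\downarrow0$, writing each $\epsilon_i$ as $\sigma$ times a fixed standard Gaussian. The iterates converge in $L^2$ by Assumption~\ref{A2}. Since $\sup|g-u|\le L\sigma^2d/2$, the measures $\pf$ converge in $W_2$ by (F4), and the constants $\kappa$ converge by (F2). The bounds pass to the limit after halving $c$.

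The bounds for $\ps$ follow from Proposition~\ref{prop:bias}, the triangle inequality and $W_1\le W_2$.
\end{proof}

\begin{remark}[Exact gradients]\label{rem:ula}
Lemma~\ref{lem:euler} and Proposition~\ref{prop:transfer} do not use dissipativity; in Lemma~\ref{lem:fisher} for the zero field one may take $R(x)=\sqrt d+|\nabla V(0)|+|x|$. Let $V$ be any potential with $1$-Lipschitz gradient such that $\Pi$ satisfies LSI$(\kappa)$, $\kappa\ge1$. For smooth $V$, $\Pi(|\nabla V|^2)=\Pi(\Delta V)\le d$. These two results and the smoothing argument above give, for $h\le c\kappa^{-3/2}$,
\[
W_2(\mu\bar Q^k,\Pi)\le C\sqrt\kappa\,e^{-hk/(18\kappa)}W_2(\mu,\Pi)+C\kappa^{3/2}\sqrt d\,h.
\]
\end{remark}

\subsection{Bound for the expected excess risk}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
Let $W=W_2(\Law(\theta_k),\pf)$. Integration by parts gives $\pf(|\nabla g|^2)\le Ld/\beta$. Taylor's inequality under an optimal coupling then gives
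\[
\E g(\theta_k)-\pf(g)\le\sqrt{Ld/\beta}\,W+\tfrac L2W^2\le\frac d{2\beta}+LW^2.
\]
Next we use the entropy argument of \cite{RRT}. At a minimizer $\theta^*$ of $g$, we have $g-\inf g\le\frac L2|\theta-\theta^*|^2$. By (F3) and Lemma~\ref{lem:mom},
\[
\beta\big(\pf(g)-\inf g\big)=H(\pf)-\log\int e^{-\beta(g-\inf g)}\le\frac d2\log\frac{e\beta LM}{d}.
\]

To pass from $g$ to $v=g-r$, fix $\varrho\ge\sqrt{24M}$ and put $s_\varrho=\sup_{|\theta|\le2\varrho}|r|$. For $|\theta|>2\varrho$, \eqref{diss} and \eqref{rem} give
\[
g(\theta)-g(\theta/2)\ge\tfrac38a|\theta|^2-b_\sigma\log2\ge aM\ge|r(\theta)|.
\]
Hence $\inf v\ge\inf g-s_\varrho$. By \eqref{tail} and Markov's inequality under the optimal coupling,
\[
\Prob(|\theta_k|>2\varrho)\le e^{-a\beta\varrho^2/8}+W^2/\varrho^2.
\]
Since $\sigma^2d\le M\le\varrho^2$, we get $\E|r(\theta_k)|\le s_\varrho+L\sigma^2d\,e^{-a\beta\varrho^2/8}+LW^2$. Add these estimates, take the infimum over $\varrho$, and use $W\le\mathcal B_k$.
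\end{proof}

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

In (i) and (ii), $g=v=(\theta^2+\sigma^2)/2$. The recursion is linear, and $\mu_\lambda$ is the law of
\[
\Theta=\sum_{j\ge0}(1-\lambda)^j\big(\lambda X_j-\lambda\epsilon_j+\sqrt{2\lambda/\beta}\,\xi_j\big).
\]

\emph{(i)} Here $\Theta$ is centered Gaussian with variance at least $\beta^{-1}(1-\lambda/2)^{-1}$. Its standard deviation is thus at least $\beta^{-1/2}(1+\lambda/4)$. Testing with $|\theta|$ gives $W_1(\mu_\lambda,\ps)\ge\sqrt{2/\pi}\,\lambda/(4\sqrt\beta)\ge\lambda/(6\sqrt\beta)$.

\emph{(ii)} Take $X$ symmetric with $\Prob(|X|>t)=t^{-p}(\log t)^{-2}$ for $t\ge e$. Then $X\in L^p$. Put $A=\log(1/\lambda)$. L\'evy's inequality states that $\Prob(\sup_j|S_j|>t)\le2\Prob(|\sum_jS_j|>t)$ for a convergent series of independent symmetric variables. Since $(1-\lambda)^j\ge1/2$ for $j\le1/(2\lambda)$, for small $\lambda$ it gives
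\[
\Prob(|\Theta|>2A)\ge\tfrac12\Prob\Big(\max_{0\le j\le1/(2\lambda)}|X_j|>4A/\lambda\Big)\ge c\,\lambda^{p-1}A^{-p-2}.
\]
The function $f(\theta)=(|\theta|-A)_+$ is $1$-Lipschitz. Therefore
\[
W_2(\mu_\lambda,\ps)\ge\|f\|_{L^2(\mu_\lambda)}-\|f\|_{L^2(\ps)}\ge c\,\lambda^{(p-1)/2}A^{-p/2}-\beta^{-1/2}e^{-\beta A^2/4}.
\]
The last term decays faster than every power of $\lambda$.

\emph{(iii)} Choose a smooth $u$ that is positive off $\{-1,1\}$, equals $\theta^2/2$ for $|\theta|\ge3$, and satisfies
\[
u(-1+y)=\tfrac12y^2,\qquad u(1+y)=\tfrac12y^2+y^4\qquad\text{for }|y|\le\tfrac12.
\]
Let $I_\pm=\{|\theta\mp1|\le1/2\}$. As $\beta\to\infty$, both $g$ and $v$ converge uniformly to $u$. Hence $\pf$ and $\ps$ give exponentially small mass in $\beta$ to the complement of $I_+\cup I_-$. For $|y|\le1/2$,
\[
v(-1+y)=\tfrac12\sigma^2+\tfrac12y^2,\qquad v(1+y)=\tfrac12\sigma^2+(\tfrac12+6\sigma^2)y^2+y^4.
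\]
Substituting $y=z/\sqrt\beta$ and using dominated convergence shows that $s:=\ps(I_+)\to1/2$.

Taylor's theorem gives $g-v=\sigma^4u^{(4)}/8+O(\sigma^6)$ uniformly. With $t=\beta\sigma^4=\beta^{-\eta}$, we thus have $\beta(g-v)=3t+o(t)$ on $I_+$ and $\beta(g-v)=o(t)$ on $I_-$. It follows that
\[
\pf(I_+)=\frac{se^{-3t}}{se^{-3t}+1-s}+o(t)=s-\tfrac34t+o(t).
\]
Every coupling of $\ps$ and $\pf$ therefore gives mass at least $\frac34t-o(t)$ to $I_+\times I_-$. The two intervals are at distance one, so $W_j^j(\pf,\ps)\ge t/2$ for $j=1,2$ and all large $\beta$. \qed

\end{document}
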